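# Two Cases Suffice: A Short Proof of the Block Gradient Guarantee in Game-Focused Learning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Game-focused learning differentiates through a quadratic program with one variable per edge of a network. Wang, Perrault, Mate and Tambe made it scalable by differentiating only a sampled block of variables, and their main theorem bounds the resulting error. We give a short, self-contained proof of that theorem with the same constant, using no block inversion formula or Schur complement. The relative error never exceeds one. If a binding constraint involves the block, the stated constant is at least one. If none does, the constraints drop out of the estimate. The proof also avoids an invalid step in the original argument, and it covers the deletion of redundant constraints, for which no bound was given.

## KEYWORDS

Differentiable optimization; Sensitivity analysis; Network security games

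## 1 INTRODUCTION

In a network security game, a defender spreads a limited budget over the edges of a graph to intercept an attacker. *Game-focused learning* [8, 11] trains a model of the attacker by back-propagating through a quadratic approximation of the defender's problem. Each backward pass solves a linear system derived from the Karush–Kuhn–Tucker (KKT) conditions, which is expensive on large graphs.

Wang et al. [11] reduce this cost by freezing all variables outside a sampled block. Their main guarantee, Theorem 7.3, compares the gradient of the smaller program with the matching block of the full gradient. Their argument inverts the full KKT matrix blockwise and estimates products of nonsymmetric matrices that mix primal and dual variables.

Our contributions are as follows. First, we prove the guarantee from one orthogonality relation and two short estimates. Second, the same proof caps the constant at one and allows redundant constraints to be deleted. Third, we give two-variable examples showing that the bounds are sharp and that a step of the original argument fails.

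*Related Work.* To our knowledge, the argument in [11] is the only earlier one for this theorem. The KKT formula for the gradient is that of Amos and Kolter [1]. Its description by a projection onto the null space of the active constraints is well known; see Gould et al. [3] and Lee et al. [6], and Magoon et al. [7] for the reduction to active constraints. The first step of our proof says that freezing variables reduces sensitivity. This is the Le Chatelier principle of Samuelson [10], studied under auxiliary constraints by Kusumoto [5] and related to Schur complements by Fujimoto et al. [2]. We reprove it by the usual Galerkin orthogonality argument.

Multiplying a saddle-point system by its primal solution is also a standard device, used to bound eigenvalues by Rusten and Winther [9] and Greif et al. [4]. What we add is the case distinction, and the observation that a *lower* bound on the norm of the inverse KKT matrix settles the constrained case. The proof relies on none of these works.

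## 2 BACKGROUND

*Notation.* Norms are Euclidean for vectors and spectral for matrices, $D(w)$ is the diagonal matrix with diagonal $w$, and $\preceq$ is the positive semidefinite order. A block is a nonempty set $C\subseteq\{1,\dots,n\}$, with complement $\bar C$. We identify $\mathbb R^C$ with the vectors in $\mathbb R^n$ supported on $C$.

*Differentiable Quadratic Programs.* Let $Q$ be symmetric positive definite with smallest eigenvalue $\mu$. Consider

$$\min_x\ \tfrac12x^\top Qx+p^\top x\quad\text{s.t.}\quad Gx\le h,\quad Ax=b, \tag{1}$$

with solution $x^*$ and multipliers $\lambda^*\ge0$ and $\nu^*$. Its KKT matrix is

$$K=\begin{bmatrix}Q&B^\top\\ D(w)B&D(s)\end{bmatrix},\qquad B=\begin{bmatrix}G\\A\end{bmatrix},\quad w=\begin{bmatrix}\lambda^*\\ \mathbf 1\end{bmatrix},\quad s=\begin{bmatrix}Gx^*-h\\0\end{bmatrix}.$$

Complementary slackness gives $w_is_i=0$. We call constraint $i$ *binding* if $w_i>0$, and say that it *involves* $C$ if its row $B_i$ has a nonzero entry in $C$. The gradient $\frac{dx^*}{dp}$ computed by Algorithm 1 of [11] is minus the leading $n\times n$ block of $K^{-1}$.

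*Block Quadratic Programs.* Algorithm 2 of [11] solves (1) with $x_{\bar C}$ frozen at $x^*_{\bar C}$. The KKT conditions of this program are among those of (1), so $(x_C^*,\lambda^*,\nu^*)$ satisfies them. The primal solution is unique by strict convexity. The multipliers are unique when the block KKT matrix is nonsingular, because a difference $\delta$ of two multiplier vectors gives a kernel vector $(0,\delta)$.

The block KKT matrix $K_{CC}$ is therefore $K$ with the rows and columns of the variables in $\bar C$ removed. The block gradient $\frac{dx_C^*}{dp_C}$ is minus the leading $|C|\times|C|$ block of $K_{CC}^{-1}$.

Freezing variables can make constraints redundant. We allow, but do not require, rows and matching columns of constraints to be deleted from $K_{CC}$, provided the span of the binding rows $B_i$ truncated to $C$ is unchanged.

## 3 PROBLEM STATEMENT

Assume that $K$ and $K_{CC}$ are nonsingular, as the two gradient formulas require. Let $\Lambda=\max(\lambda^*,1)$ be the largest of $1$ and the entries of $\lambda^*$, and put

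$$\Delta=\|G^\top G+A^\top A\|=\|B\|^2,\qquad \Delta_C=\|Q_{C\bar C}Q_{\bar CC}\|=\|Q_{C\bar C}\|^2,$$

$$\kappa=\frac{\Delta+\Delta_C}{\mu}\,\Lambda\,\|K_{CC}^{-1}\|.$$

The goal is Theorem 7.3 of [11]:

$$\left\|\left(\frac{dx^*}{dp}\right)_{CC}-\frac{dx_C^*}{dp_C}\right\|\le\kappa\left\|\left(\frac{dx^*}{dp}\right)_{CC}\right\|. \tag{2}$$

The statement in [11] prints an extra transpose in $\Delta_C$, which makes the dimensions incompatible in general. We use the expression from its proof.

## 4 THE BLOCK INVERSION APPROACH

Wang et al. reorder $K$ as $\begin{bmatrix}K_1&K_2\\K_3&K_{CC}\end{bmatrix}$ with $K_1=Q_{\bar C\bar C}$ and invert it blockwise. Set

$$S=K_{CC}-K_3K_1^{-1}K_2,\qquad M=K_3K_1^{-1}K_2K_{CC}^{-1}.$$

Up to sign, the $CC$ block of the full gradient is the primal block of $S^{-1}$, and the error is the primal block of $S^{-1}M$. They then estimate $\|M\|$.

*Issues of Block Inversion.* This route meets two obstacles.

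- *Dual variables:* The passage from their Equation 27 to Equation 29 takes $\|M\|$ as a bound on the relative error. However, the primal block of $S^{-1}M$ also depends on the primal–dual block of $S^{-1}$. In Section 6.1, the relative error is one while $\|M\|$ is arbitrarily small.
- *Redundant constraints:* Constraints deleted from $K_{CC}$ move into $K_1$, which is then no longer positive definite. Section 15.2 of [11] notes this and gives no bound. The situation arises whenever a constraint $x_e\ge0$ is binding at an edge outside the block.

## 5 APPROXIMATION GUARANTEE

The following theorem contains (2). Its proof is in Section 8.

**Theorem 5.1.** *In the setting of Section 3,*

$$\left\|\left(\frac{dx^*}{dp}\right)_{CC}-\frac{dx_C^*}{dp_C}\right\|\le\min(1,\kappa)\left\|\left(\frac{dx^*}{dp}\right)_{CC}\right\|.$$

*If a binding constraint involves $C$, then $\kappa\ge1$. Otherwise, $\kappa$ can be replaced by $\Delta_C\|Q_{CC}^{-1}\|/\mu$, which is at most $\kappa$.*

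The theorem also shows when (2) is informative. In a network security game, the budget constraint involves every block. Whenever its multiplier is positive we have $\kappa\ge1$, so (2) would hold even with the zero matrix in place of the block gradient. Inequality (2) can certify a small relative error only for blocks that no binding constraint involves.

## 6 EXAMPLES

Both examples have $n=2$ and $C=\{1\}$.

### 6.1 A Binding Constraint

Take $Q=I$ and the single constraint $x_1+\varepsilon x_2=b$ with $\varepsilon>0$. The $CC$ entry of the full gradient is $-\varepsilon^2/(1+\varepsilon^2)$. The block gradient is $0$, because freezing $x_2$ determines $x_1$. The relative error is exactly one, so the cap in Theorem 5.1 is attained. In the notation of Section 4,

$$M=\begin{bmatrix}0&0\\0&\varepsilon^2\end{bmatrix}\begin{bmatrix}0&1\\1&-1\end{bmatrix},\qquad\|M\|=\sqrt2\,\varepsilon^2.$$

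Thus $\|M\|$ does not bound the relative error when $\varepsilon$ is small.

### 6.2 No Constraints

Take $Q=\begin{bmatrix}1&\varepsilon\\\varepsilon&1\end{bmatrix}$ with $0<\varepsilon<1$. The two gradients on $C$ are $-1/(1-\varepsilon^2)$ and $-1$. The relative error is $\varepsilon^2$, and $\kappa=\varepsilon^2/(1-\varepsilon)$. Letting $\varepsilon\to0$ shows that $\kappa$ cannot be replaced by $c\kappa$ for any constant $c<1$.

## 7 CONCLUSIONS

The block gradient guarantee of Wang et al. holds with its original constant, including when redundant constraints are deleted. If a binding constraint involves the block, the guarantee follows from the Le Chatelier principle because the constant is at least one. Otherwise, the error comes only from the off-diagonal block of the Hessian and can be estimated directly.

## SUPPLEMENTARY MATERIAL

## 8 PROOF OF THEOREM 5.1

Write $X=-\frac{dx^*}{dp}$, and let $Y$ be $-\frac{dx_C^*}{dp_C}$ padded with zeros to size $n\times n$.

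**Theorem 5.1 (restated).** *We have $\|X_{CC}-Y_{CC}\|\le\min(1,\kappa)\|X_{CC}\|$. If a binding constraint involves $C$, then $\kappa\ge1$. Otherwise, $\kappa$ can be replaced by $\Delta_C\|Q_{CC}^{-1}\|/\mu\le\kappa$.*

*Proof.* Let $N=\{z: B_iz=0\text{ for all binding }i\}$ and $N_C=N\cap\mathbb R^C$. Applied to a vector $(z,y)$, the row of constraint $i$ in $K$ or $K_{CC}$ gives

$$w_iB_iz\ \text{ if $i$ is binding},\qquad s_iy_i\ \text{ otherwise}. \tag{3}$$

In the second case $s_i\ne0$, since $K$ has no zero row.

For each $v$ there is a $y$ with $K(Xv,y)=(v,0)$. By (3), $Xv\in N$ and $y$ is supported on binding constraints, so $v-QXv=B^\top y$ is orthogonal to $N$. The same reasoning applies to $K_{CC}$, whose binding constraints cut out $N_C$. Hence

$$\begin{aligned}\operatorname{range}X&\subseteq N,& z^\top QX&=z^\top\quad(z\in N),\\ \operatorname{range}Y&\subseteq N_C,& z^\top QY&=z^\top\quad(z\in N_C).\end{aligned} \tag{4}$$

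Taking the columns of $X$ and $Y$ for $z$ gives $X^\top QX=X^\top$ and $Y^\top QY=Y^\top=Y^\top QX$. So $X$ and $Y$ are symmetric positive semidefinite, $YQX=Y$, and $X-Y=(X-Y)Q(X-Y)$. Thus $0\preceq X-Y\preceq X$, and

$$\|X_{CC}-Y_{CC}\|\le\|X_{CC}\|. \tag{5}$$

*Case 1: a binding constraint involves $C$.* Then $K_{CC}$ retains some binding constraint $i$. Solve $K_{CC}(z,y)=(0,e_i)$, where $e_i$ is the $i$th unit vector, so that $|y_i|\le\|K_{CC}^{-1}\|$. By (3), $w_iB_iz=1$, and $y_jB_jz=0$ for $j\ne i$. In particular $z\neq0$. Multiplying the first block row by $z^\top$ gives

$$\mu\|z\|^2\le z^\top Qz=-y_iB_iz=-y_iw_i(B_iz)^2\le\|K_{CC}^{-1}\|\,\Lambda\,\Delta\,\|z\|^2.$$

Hence $\kappa\ge1$, and (5) is the required bound.

*Case 2: no binding constraint involves $C$.* Then $N_C=\mathbb R^C$, so $Y_{CC}=Q_{CC}^{-1}$ by (4). For $v\in\mathbb R^C$, split $Xv=u+t$ with $u=X_{CC}v\in\mathbb R^C$ and $t\in\mathbb R^{\bar C}$. Since $t=Xv-u\in N$, (4) gives $t^\top Q(u+t)=t^\top v=0$, and therefore

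$$\mu\|t\|^2\le-t^\top Qu\le\sqrt{\Delta_C}\,\|t\|\,\|u\|.$$

Also $Yv=YQXv=u+Q_{CC}^{-1}Q_{C\bar C}\,t$. Thus

$$\|(X_{CC}-Y_{CC})v\|\le\|Q_{CC}^{-1}\|\sqrt{\Delta_C}\,\|t\|\le\frac{\Delta_C\|Q_{CC}^{-1}\|}{\mu}\,\|X_{CC}v\|.$$

The last fraction is at most $\kappa$, because $Q_{CC}^{-1}=Y_{CC}$ is a submatrix of $K_{CC}^{-1}$. Taking the supremum over unit vectors $v$ and combining with (5) completes the proof. □

### 8.1 Discussion of Singular KKT Matrices

When $K$ is singular, Section 15.1 of [11] removes constraints to obtain a nonsingular system. Theorem 5.1 applies to that system. Removing constraints cannot increase $\Delta$ or $\Lambda$, so the bound also holds with their original values.

A nonsingular $K_{CC}$ is available for every block. Retain only binding constraints whose rows, truncated to $C$, form a basis for the span of all the truncated binding rows. If $K_{CC}(z,y)=0$, multiplying the first block row by $z^\top$ gives $z^\top Qz=0$. So $z=0$, and then $y=0$ by independence.
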